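# The Price of a Missing Sample: Client Complexity of Personalized Federated Learning with Orthogonal Sparse Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

FedORS models each client's predictor as an element of a shared $k$-dimensional subspace plus a sparse residual orthogonal to that subspace. We ask how far the number $m$ of samples per client can be lowered by recruiting more clients. We consider noiseless Gaussian designs, diverse heads, and $s$-sparse residuals ($s\ge2$) spread over sufficiently many coordinates. For $m\le k+s-2$ and fixed dimensions, learning the subspace to accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-(k+s-m-1)})$ clients. For $m\le k+s-10$, a computationally inefficient estimator matches this bound up to one logarithm and a dimension-dependent constant. In that range, each missing local sample costs a factor $1/\varepsilon$ in clients. The lower bound is non-asymptotic, and it is exponential in $k+s$ at inverse-polynomial accuracy when $m\le (k+s)/2-1$. Without orthogonality the exponent is larger by at least one, even for incoherent representations.

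## 1 Introduction

Personalized federated learning (PFL) is meant to let many clients make up for small local datasets. For a shared linear representation with personalized heads (Collins et al., 2021), this substitution works well. With Gaussian covariates and heads, one sample from each of $\mathrm{poly}(d)/\varepsilon^2$ clients determines the representation to accuracy $\varepsilon$, up to logarithmic factors (Tripuraneni et al., 2021). Recent minimax lower bounds for that model also scale as $\varepsilon^{-2}$ (Niu et al., 2024; Cai et al., 2026).

FedORS (Anonymous, 2027) adds to each client a sparse residual orthogonal to the representation. Its guarantee uses $O(s\log d+k+\log n)$ samples per client in each round, however large the number $n$ of clients. The earlier low-rank plus sparse analysis of Pal et al. (2022) also needs local samples that grow with both sparsity and rank. Such a requirement is natural for recovering a client's own parameters. It is less clear why the shared representation should need it, since every client contributes to that representation.

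We show that sparse residuals change the rate at which clients substitute for samples. The governing quantity is the **sample deficit**
$$\gamma:=k+s-m-1 .$$
Under the assumptions of Section 2, and with $d$ large enough to spread the residuals, our contributions are the following.

- **A lower bound for all estimators.** For $\gamma\ge1$, order $\varepsilon^{-\gamma}$ clients are necessary, although labels are noiseless and the representation is identifiable. Even $2$-sparse residuals raise the cost of single-sample clients to $\Omega(\varepsilon^{-k})$.
- **A matching exponent.** For $\gamma\ge9$ and fixed $d$, $O(\varepsilon^{-\gamma}\log(1/\varepsilon))$ clients suffice. For $1\le\gamma\le8$, we locate the exponent in $[\gamma,\gamma+2]$.
- **A provable benefit of orthogonality.** Without orthogonality the exponent is at least $\gamma+1$. For $\gamma\ge9$, the constraint that distinguishes FedORS is therefore worth at least one sample at every client.

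## 2 Problem Formulation

We first fix notation and then define the estimation problem.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1$ for the total variation norm of a signed measure or density. For a subspace $L$, $P_L$ is its orthogonal projector and $D_L(\theta):=\|\theta-P_L\theta\|$. The space $\mathbb R^T$ consists of the vectors supported on $T\subseteq[d]$. For column-orthonormal $B,B'\in\mathbb R^{d\times k}$, we set $\operatorname{dist}(B,B'):=\|BB^\top-B'B'^\top\|$. We abbreviate $\int f\,d\mu$ as $\mu f$, and $\varphi$ is the standard normal density.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, with $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. Let $K$ be the real Schwartz function with $\int K(t)e^{-i\xi t}dt=\chi(\xi)$, and let $K_h(t):=K(t/h)/h$.

### 2.2 Representation learning problem

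Let $k,m\ge1$, $s\ge2$, $d\ge k+s+1$ and $0<p\le10^{-3}$. An **instance** consists of a column-orthonormal $B\in\mathbb R^{d\times k}$ and a joint law for a head $w\in\mathbb R^k$ and a residual $r\in\mathbb R^d$. We write $\mu$ for the law of
$$\theta=Bw+r .$$
Each client $i\in[n]$ independently draws $\theta_i\sim\mu$ and an independent matrix $X_i\in\mathbb R^{d\times m}$ of standard Gaussians. It observes $X_i$ and $y_i=X_i^\top\theta_i$. Here $m$ counts all of a client's samples, over all rounds.

**Assumption 1 (Orthogonality).** *$B^\top r=0$ almost surely.*

**Assumption 2 (Sparse, spread residuals).** *The residual is $s$-sparse almost surely, $\mathbb P(r_j\ne0)\le p$ for every $j$, and $\mathbb E[rr^\top]\preceq pI_d$.*

**Assumption 3 (Diverse heads).** *$\mathbb E\|w\|^2\le2k$, and $\mathbb P(|u^\top w|\ge1/2)\ge1/2$ for every unit vector $u$.*

For example, standard Gaussian heads satisfy Assumption 3. Standard Gaussian residual entries on a uniformly random support of size $s$ satisfy Assumption 2 when $s/d\le p$.

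An instance satisfying all three assumptions is **admissible**. Heads and residuals may be dependent, and $B$ need not be incoherent with the coordinate axes. The FedORS analysis assumes that $\theta_i-B^tw_i^t$ is sparse along the iterates of its algorithm. That condition has no meaning for other estimators, so we impose sparsity on the true residual.

**Definition 1 (Client complexity).** *$n^*(\varepsilon)$ is the least $n$ for which some estimator achieves $\operatorname{dist}(\hat B,B)\le\varepsilon$ with probability at least $3/4$ on every admissible instance. The estimator may be randomized and may see all the data.*

## 3 Client Complexity with Orthogonal Residuals

We describe the hard instances and the estimator, and then state the guarantees. Proofs are in Appendix B.

### 3.1 Two hard instances

Let $B^0=[e_1,\dots,e_k]$, $v=e_1$ and $e=e_{k+1}$. Let $Q_\alpha$ rotate the plane $\operatorname{span}(v,e)$ by the angle $\alpha=3\varepsilon$ and fix its complement. Set $B^1=Q_\alpha B^0$. Rotations act on measures by push-forward.

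On this plane, let $\nu$ be the standard Gaussian law on the line $\mathbb Rv$. Let $\tilde\nu$ be the signed measure with density $\varphi(w)K_h(t)$ at $wv+te$, where $h$ is a constant multiple of $\varepsilon/p$. The signed measure $g:=Q_\alpha\tilde\nu-\tilde\nu$ has total mass zero, so its positive and negative parts $g_\pm$ have a common mass $a$. Define the probability measures
$$\pi^0:=\frac{\nu+g_+}{1+a},\qquad \pi^1:=\frac{Q_\alpha\nu+g_-}{1+a}.\tag{3.1}$$

Choose $\lceil1/p\rceil$ disjoint blocks of $s-2$ coordinates outside $[k+1]$. In instance $b\in\{0,1\}$, the representation is $B^b$, and $\theta$ is the sum of three independent vectors:

1. a draw from $\pi^b$;
2. a standard Gaussian vector in the span of the last $k-1$ columns of $B^0$;
3. a standard Gaussian vector on a uniformly chosen block.

In this construction, a few clients carry small residual entries that cancel the rotation at low frequencies. The other $k+s-2$ Gaussian directions blur the high frequencies. A client is informative only if some combination of its samples nearly annihilates all those directions, an event of probability about $\varepsilon^\gamma$.

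### 3.2 A multiscale estimator

The estimator measures how much client mass lies near each low-dimensional subspace. Put $R:=20\sqrt d$ and $N:=2^d+3$.

**Definition 2 (Window).** *A window of order $\ell\in\{k+s-2,\,k+s\}$ and scale $\tau\in[\varepsilon,20R]$ is a function*
$$f(\theta)=\chi\Big(\frac{\|\theta\|}{R}\Big)\,\chi\Big(\frac{D_L(\theta)}{\tau}\Big)\prod_{i=1}^N\chi_i\Big(\frac{\|A_i\theta\|}{\tau}\Big).\tag{3.2}$$
*Here $\dim L\le\ell$, each $A_i\in\mathbb R^{d\times d}$ has norm at most $320R$, and each $\chi_i(z)$ is either $\chi(z)$ or $z^2\chi(z)$. A window is specified together with these parameters, and $\operatorname{cost}(f):=\tau^{-\max\{\ell-m+1,\,0\}}$.*

Unused factors can be made equal to one by taking $A_i=0$ and $\chi_i=\chi$. Lemma 2 gives an unbiased estimate of $f(\theta_i)$ from client $i$'s data, with second moment $O(\operatorname{cost}(f))$.

**Algorithm 1: Window matching**

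1. Fix the finite net $\mathcal N$ of windows described in Lemma 3.
2. Each client sends its unbiased estimate of $f(\theta_i)$ for every $f\in\mathcal N$.
3. The server forms median-of-means estimates $\hat f$, using $\lceil8\log(4|\mathcal N|)\rceil$ groups of clients.
4. The server finds an admissible instance $(\hat B,\hat\mu)$ minimizing $\max_{f\in\mathcal N}|\hat\mu f-\hat f|/\sqrt{\operatorname{cost}(f)}$ to within $1/n$, and returns $\hat B$.

### 3.3 Theoretical analysis

**Theorem 1 (Lower bound).** *There is an absolute constant $c\in(0,1)$ such that, if $\gamma\ge1$, $d\ge k+2s/p$ and $0<\varepsilon\le cp$, then*
$$n^*(\varepsilon)\ \ge\ c\left(1+\frac{c\,p^2}{(k+s)\,\varepsilon^2}\right)^{\gamma/2}.\tag{3.3}$$
*The bound already holds for the two instances of Section 3.1, both of which satisfy $\|\mathbb E[wr^\top]\|\le\varepsilon/c$.*

**Corollary 1.** *Let $d\ge k+2s/p$ and $0<\varepsilon\le cp$.*

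*(a) If $m\le(k+s)/2-1$, then $n^*(\varepsilon)\ge c\exp\big(\tfrac c8\min\{p^2/\varepsilon^2,\ k+s\}\big)$.*

*(b) If $\varepsilon\le cp^2/(k+s)$ and $n\ge n^*(\varepsilon)$, then*
$$m\ \ge\ k+s-1-\frac{2\log(n/c)}{\log(1/\varepsilon)}.$$

**Limits on sample efficiency.** With $d^{O(1)}$ clients, the accuracy $\varepsilon=cd^{-3}$ requires $m\ge k+s-O(1)$. Thus the linear dependence on $k$ and $s$ in the FedORS sample requirement is unavoidable in our model, even if only the representation is wanted. The bound also holds with independent label noise, since an estimator could add that noise itself.

The error floor in Theorem 1 of FedORS contains a term proportional to the head–residual correlation. In our instances this correlation is $O(\varepsilon)$. Error of that order therefore cannot in general be avoided with fewer clients than (3.3).

The next result shows that the exponent in (3.3) is exact once $\gamma\ge9$.

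**Theorem 2 (Upper bound).** *Let $m\le k+s+1$ and $0<\varepsilon\le1/8$. Put $\bar\gamma:=\gamma$ if $\gamma\ge9$, and $\bar\gamma:=\gamma+2$ otherwise. For a constant $C_d$ depending only on $d$, Algorithm 1 gives*
$$n^*(\varepsilon)\ \le\ C_d\,\varepsilon^{-\bar\gamma}\log(1/\varepsilon).$$

**The exchange rate.** For fixed parameters with $m\le k+s-10$ and $d\ge k+2s/p$, the two theorems yield
$$\lim_{\varepsilon\to0}\frac{\log n^*(\varepsilon)}{\log(1/\varepsilon)}=k+s-m-1 .$$
At $m=k+s+1$, $C_d\log(1/\varepsilon)$ clients suffice. There is no error floor for any $m\ge1$, so the lower bound does not come from a failure of identifiability. Theorem 2 is information-theoretic: we claim no polynomial bound on $C_d$ or on the running time.

## 4 Generalizing to Non-Orthogonal Residuals

Orthogonality has a concrete geometric effect. If row $j$ of $B$ is nonzero, the residuals supported on any set containing $j$ obey a nontrivial linear constraint. A client that hides a change in that row therefore loses a degree of freedom. Removing Assumption 1 restores it.

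**Theorem 3.** *Let $m\le k+s-1$, $d\ge2k+4s/p$ and $0<\varepsilon\le cp$. Consider the instances that satisfy Assumptions 2 and 3 and have $\max_j\|B^\top e_j\|^2\le4k/d+9\varepsilon^2$. Achieving accuracy $\varepsilon$ with probability $3/4$ on all of them requires*
$$n\ \ge\ c\left(1+\frac{c\,p^2}{(k+s)\,\varepsilon^2}\right)^{(\gamma+1)/2}.$$

The obstruction therefore also occurs in the usual low-rank plus sparse model with an incoherent representation. For $\gamma\ge9$ and $\varepsilon\to0$, that model needs more clients than the orthogonal one by a factor $\Omega(1/(\varepsilon\log(1/\varepsilon)))$.

## 5 Conclusion

With orthogonal sparse residuals and noiseless Gaussian designs, the client complexity has exponent exactly $k+s-m-1$ whenever this number is at least nine and the dimension is large enough. We have not determined the exact exponent for smaller deficits, nor the optimal dependence on $d$. The instances in Theorem 1 have coherent representations, and the exponent under both orthogonality and incoherence remains open.

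## A Related Work

**Shared representations and sparse personalization.** The orthogonal residual model is due to FedORS. The closest earlier model is that of Pal et al. (2022), who prove upper bounds under incoherence and a limit on how many clients use each coordinate. Assumption 2 contains a population version of that limit. Huang et al. (2023) and Chen et al. (2026) prove minimax bounds for noisy models with a shared parameter and sparse deviations. Niu et al. (2024) and Cai et al. (2026) study minimax subspace estimation without residuals.

Trade-offs between task count and task size also appear in finite mixtures of regressions (Kong et al., 2020) and in metalearning halfspaces (Aliakbarpour et al., 2023). We know of no earlier lower bound for low-rank plus sparse personalization whose accuracy exponent grows with the sample deficit.

**Sources of the techniques.** Hiding a shift by matching Fourier transforms at low frequencies comes from null estimation and mean-shift contamination (Cai & Jin, 2010; Kotekal & Gao, 2025; Diakonikolas et al., 2026). The term $\exp(\Omega(p^2/\varepsilon^2))$ in Corollary 1 has a known counterpart there for Gaussian noise. Our labels are noiseless. The smoothing comes from the client's own parameters, and its random width determines the exponent.

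Fourier inversion is standard for random coefficient regression (Hoderlein et al., 2010; Holzmann & Meister, 2019). Graham & Powell (2012) use units with nearly singular designs to identify common parameters. Minimum-distance estimation, median-of-means and Whitney-type decompositions are classical.

## B Proofs

### B.1 Key lemmas

Lemma 1 drives both lower bounds. Lemmas 2 and 3 control the estimation of windows, and Lemmas 4–6 show that windows separate different representations. In Lemma 1 and the lower-bound proofs, $C$ is absolute. In Lemmas 2–6 and the proof of Theorem 2, $C$ depends only on $d$, and $m\le k+s+1\le d$.

**Lemma 1.** *Let $m\le\ell$, and let $G\in\mathbb R^{m\times\ell}$ and $x\in\mathbb R^m$ have independent standard Gaussian entries. Let $\Xi$ be the image of the signed measure $\mathcal N(0,I_\ell)\otimes(\delta_0-K_h)$ under $(u,t)\mapsto Gu+tx$. Then*
$$\mathbb E\|\Xi\|_1\le C\Big(1+\frac1{2h^2\ell}\Big)^{-(\ell-m+1)/2}.$$

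*Proof.* Define $\sigma^{-2}:=x^\top(GG^\top)^{-1}x$. Whiten by $(GG^\top)^{-1/2}$, integrate out the directions orthogonal to the image of $x$, and rescale. This gives $\|\Xi\|_1=\|\psi\|_1$, where $\psi=\varphi_z-\varphi_z*K$, $z=\sigma/h$, and $\varphi_z$ is the $\mathcal N(0,z^2)$ density.

We claim that $\|\psi\|_1\le Ce^{-z^2/4}$. For $z\le1$, this follows from $\|\psi\|_1\le1+\|K\|_1$. For $z\ge1$, the transform $\hat\psi(\xi)=(1-\chi(\xi))e^{-z^2\xi^2/2}$ vanishes on $[-1,1]$. Elsewhere,
$$|\hat\psi|+|\hat\psi'|\le C(1+z^2\xi^2)e^{-z^2\xi^2/2}\le Ce^{-z^2/4}e^{-\xi^2/12}.$$
Cauchy–Schwarz and Plancherel give $\|\psi\|_1\le C(\|\hat\psi\|_{L^2}+\|\hat\psi'\|_{L^2})$, which proves the claim.

Put $q=\ell-m+1$. Condition on $x$ and rotate it to the first axis. Then $\sigma^2\|x\|^2$ is the squared distance from the first row of a Gaussian $m\times\ell$ matrix to the span of its other rows. It is chi-squared with $q$ degrees of freedom, so
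$$\mathbb E\big[e^{-\sigma^2/(4h^2)}\mid x\big]=\Big(1+\frac1{2h^2\|x\|^2}\Big)^{-q/2}\le\Big(1+\frac1{2h^2\ell}\Big)^{-q/2}\max\{1,Y\}^{q/2},$$
where $Y=\|x\|^2/\ell$. By the AM–GM inequality, $\mathbb EY^q=\ell^{-q}\prod_{i=0}^{q-1}(m+2i)\le1$. Hence $\mathbb E\max\{1,Y\}^{q/2}\le2$. □

**Lemma 2.** *For every window $f$, there is a randomized statistic $T_f(X,y)$ such that, for every $\theta$,*
$$\mathbb E[T_f\mid\theta]=f(\theta),\qquad \mathbb E[T_f^2\mid\theta]\le C\operatorname{cost}(f).$$

*Proof.* Write $f(\theta)=\Phi(A\theta)$, where
$$A\theta=(\theta/R,\ P_{L^\perp}\theta/\tau,\ A_1\theta/\tau,\dots,A_N\theta/\tau)$$
and $\Phi$ is one of $2^N$ fixed smooth compactly supported functions. Let $\lambda_1\le\dots\le\lambda_d$ be the singular values of $A$. We have $\lambda_1\ge1/R$ and $\lambda_d\le C/\tau$. Also $\lambda_{\ell+1}\ge1/\tau$, since $\|A\theta\|\ge\|\theta\|/\tau$ on $L^\perp$. Therefore
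$$\Pi:=\prod_{i=m}^d\frac{\lambda_d}{\lambda_i}\le C\operatorname{cost}(f).$$

The law of $X$ is rotation invariant, so we may work in the right singular basis of $A$. Then $f(\theta)=\psi(\Lambda\theta)$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $\psi$ is $\Phi$ composed with a linear isometry. The support radius of $\psi$ and its derivatives of order at most $d$ are bounded by $C$. Since $d+2\le2d$, Fourier inversion and Plancherel give
$$f(\theta)=\int\check\psi(b)e^{i\langle\Lambda b,\theta\rangle}db,\qquad\int|\check\psi(b)|^2(1+\|b\|)^{d+2}db\le C.\tag{B.1}$$

We now sample a frequency $\Lambda b$ in the column space of $X$. Split the rows into $I=[m-1]$ and $J=\{m,\dots,d\}$. Independently draw a standard Cauchy variable $\zeta$ and a vector $b_I$ with density proportional to $(1+\|b_I\|^2)^{-m/2}$. Choose a unit vector $q_0\in\ker X_I$ as a function of $X_I$. With $X_I^+$ denoting the pseudoinverse, set
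$$q:=X_I^+\Lambda_Ib_I+\lambda_d\zeta q_0,\qquad b_J:=\Lambda_J^{-1}X_Jq .$$
For $m=1$, this means $q=\lambda_d\zeta$. We have $\Lambda b=Xq$, so $\langle\Lambda b,\theta\rangle=q^\top y$ is observable.

Let $\rho$ be the marginal density of $b$. Given $(X_I,b_I,\zeta)$, the vector $\Lambda_Jb_J$ is centered Gaussian with covariance $\|q\|^2$ times the identity. Fix a value $b$ and put $u=1+\|b\|$. The event $\{\|X_I^+\|\le1,\ u\le\zeta\le2u\}$ has probability at least $1/(Cu)$. On this event,
$$\|\Lambda_Jb_J\|\le\lambda_du\le\|q\|\le3\lambda_du .$$
Consequently,
$$\rho(b)\ge C^{-1}u^{-m}\cdot u^{-1}\cdot\frac{\det\Lambda_J}{(\lambda_du)^{d-m+1}}=\frac1{C\,\Pi\,u^{d+2}}.$$
Take $T_f:=\operatorname{Re}\big[\check\psi(b)e^{iq^\top y}/\rho(b)\big]$. By (B.1), it is unbiased and has second moment at most $\int|\check\psi|^2/\rho\le C\Pi$. □

**Lemma 3.** *Suppose $n\ge C\log(1/\varepsilon)$. The net $\mathcal N$ can be chosen so that, with probability at least $3/4$, the output of Algorithm 1 satisfies*
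$$|\hat\mu f-\mu f|\le\Delta\sqrt{\operatorname{cost}(f)}\quad\text{for every window }f,\qquad\Delta:=C\sqrt{\frac{\log(n/\varepsilon)}n}.\tag{B.2}$$

*Proof.* In the supremum norm, (3.2) is $C\varepsilon^{-2}$-Lipschitz in the bounded parameters $(\tau,P_L,A_1,\dots,A_N)$. Discretize them, rounding $\tau$ upward. This gives a net with $\log|\mathcal N|\le C\log(n/\varepsilon)$, in which every window has a $1/n$-approximation of no greater cost.

By Lemma 2 and Chebyshev's inequality, each group mean is within $C\sqrt{\operatorname{cost}(f)\log(n/\varepsilon)/n}$ of $\mu f$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $1/(4|\mathcal N|)$.

Suppose no median violates it. Then the true instance has objective at most $C\sqrt{\log(n/\varepsilon)/n}$ in Step 4, and hence so does the selected instance. The triangle inequality gives (B.2) on $\mathcal N$. It extends to all windows because $\operatorname{cost}(f)\ge1/C$.

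Step 4 can be made measurable by searching a countable set of instances whose vectors $(\mu f)_{f\in\mathcal N}$ are dense among the admissible ones. □

**Lemma 4.** *Let $(B,\mu)$ and $(B',\mu')$ be admissible, with projectors $P,P'$ and $\delta:=\|P-P'\|>0$. After possibly exchanging the instances, there are $j\in[d]$ and $\eta\in[\delta/(14\sqrt d),\,1/8]$ such that $x(\theta):=e_j^\top(I_d-P)\theta$ satisfies*
$$\mu'(\mathcal E)\ge0.4,\qquad\mathcal E:=\{\theta:\|\theta\|\le R,\ \eta\le|x(\theta)|\le8R\eta\}.$$
*If $\delta\le1/8$, we can also ensure that $Pe_j\ne0$.*

*Proof.* Let $a_j=(P-P')e_j$. Then
$$\sum_j\|P'a_j\|^2=k-\operatorname{tr}(PP')=\frac12\sum_j\|a_j\|^2\ge\delta^2 .$$
Hence some $a=a_j$ satisfies $\|P'a\|^2\ge\frac25\|a\|^2+\delta^2/(5d)$. It follows that $\delta/\sqrt{3d}\le\|a\|\le1$ and $\|P'a\|\ge0.63\|a\|$.

If $\delta\le1/8$, both $\|Pa\|$ and $\|P'a\|$ are at least $\|a\|/2$. One of $Pe_j,P'e_j$ is nonzero, and we label the instances so that $Pe_j\ne0$. In every case, $\|P'a\|\ge\|a\|/2$.

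Set $\eta=\|a\|/8$. Under $\mu'$ we have $x(\theta)=r'_j-a^\top\theta$. By Assumption 3, $|a^\top B'w'|\ge2\eta$ with probability at least $1/2$. Assumption 2 and Markov's inequality give
$$\mathbb P(|a^\top r'|>\eta)\le64p,\qquad\mathbb P(r'_j\ne0)\le p,\qquad\mathbb P(\|\theta\|>R)\le\frac{2k+pd}{400d}\le0.01 .$$
If the first event occurs and none of these three does, then $\theta\in\mathcal E$. □

For the next two lemmas, let $U$ be the range of $P$, and suppose that $Pe_j\ne0$. Write $r(\theta)=(I_d-P)\theta$, so that $x=r_j$. Define
$$V_T:=\{\theta:\operatorname{supp}r(\theta)\subseteq T\}=U\oplus(\mathbb R^T\cap U^\perp).$$
Let $\mathcal L$ be the family of spaces $V_T$ of dimension at most $k+s-2$. It contains $U$ and has at most $2^d$ members. Let $\mathcal S$ be the family of $s$-subsets of $[d]$ containing $j$. For $S\in\mathcal S$, put $D_S:=D_{V_S}$ and $x_S(\theta):=x(P_{V_S}\theta)$.

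The following lemma is where orthogonality saves a dimension.

**Lemma 5.** *Suppose $D_L(\theta)\ge\tau>0$ for all $L\in\mathcal L$, and $|x(\theta)|\le\tau/10$. Then at most one $S\in\mathcal S$ has $D_S(\theta)\le\tau/10$. Such an $S$ satisfies $|x_S(\theta)|\ge0.9\,\tau\|x_S\|$, where $\|x_S\|$ is the norm of the linear functional $x_S$.*

*Proof.* Take such an $S$ and let $\bar\theta=P_{V_S}\theta$. This point is at distance at least $0.9\tau$ from every member of $\mathcal L$, so $\dim V_S\ge k+s-1$. Since $e_j\notin U^\perp$, the space $\mathbb R^S\cap U^\perp$ is a proper subspace of $\mathbb R^S$. It is therefore a hyperplane, with some unit normal $b\in\mathbb R^S$.

For $i\in S$, the functional $r_i$ has norm $\kappa_i=(1-b_i^2)^{1/2}$ on $V_S$. If $\kappa_i>0$, its kernel in $V_S$ is $V_{S\setminus\{i\}}\in\mathcal L$. Thus, for every $i\in S$,
$$|r_i(\bar\theta)|\ge0.9\,\tau\kappa_i .$$
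For $i=j$, this is the second claim.

Since $|r_j(\bar\theta)|\le0.2\tau$, we also get $\kappa_j\le2/9$. For $i\in S\setminus\{j\}$, it follows that $\kappa_i^2\ge b_j^2\ge77/81$, and hence $|r_i(\theta)|>\tau/2$. For $i\notin S\setminus\{j\}$, we have $|r_i(\theta)|\le\tau/10$. So $\theta$ determines $S$. □

**Lemma 6.** *Suppose $Pe_j\ne0$ and $\tau_0:=160R\eta\in[\varepsilon,20R]$. There is a finite sum $F=\sum_{i\ge0}F_i$ of nonnegative functions such that:*

*(a) $F(\theta)\le6\cdot\mathbf 1\{x(\theta)\ne0\}$ whenever $r(\theta)$ is $s$-sparse;*

*(b) $F\ge1/6$ on $\mathcal E$;*

*(c) $F_i$ is a countable linear combination of windows of order $k+s-2$ and scale at least $2^{i-1}\tau_0$, whose absolute coefficients sum to at most $C16^i$.*

*Proof.* Let $\tau_i=2^i\tau_0$, and let $i_*$ be the first index with $\tau_{i_*}\ge2R$. Then $\tau_{i_*}\le20R$. Define
$$\beta:=\chi(\|\theta\|/R),\qquad\Psi_i:=1-\prod_{L\in\mathcal L}\big(1-\chi(D_L/\tau_i)\big),\qquad\omega(z):=\sum_{l\ge0}4^{-l}\chi(z/2^l).$$
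The functions $\Psi_i\in[0,1]$ increase with $i$. Each equals one within distance $\tau_i$ of a member of $\mathcal L$, so $\beta\Psi_{i_*}=\beta$. Summing geometric series gives
$$\omega(z)\ge\frac1{3\max\{1,z^2\}},\qquad z^2\omega(z)\le\frac{16}3.\tag{B.3}$$

Set $F_0:=\beta\,\Psi_0\,(1-\chi(2x/\eta))$. For $0\le i<i_*$, set
$$F_{i+1}:=\beta\,(\Psi_{i+1}-\Psi_i)\,\chi\Big(\frac{20x}{\tau_i}\Big)\frac{x^2}{\eta^2}\,H_i,$$
where
$$H_i:=1+\sum_{S\in\mathcal S}\chi\Big(\frac{20D_S}{\tau_i}\Big)(W_S-1),\qquad W_S:=\Big(1+\frac{D_S^2}{\eta^2}\Big)\,\omega\Big(\frac{x_S}\eta\Big).$$
Wherever the factor preceding $H_i$ is nonzero, Lemma 5 applies with $\tau=\tau_i$. At such a point, $H_i$ is a convex combination of $1$ and a single $W_S$. In particular, every $F_i$ is nonnegative.

(a) If $x=0$, every $F_i$ vanishes. Otherwise, sparsity puts $\theta$ in $V_S$ for some $S\in\mathcal S$, so $D_S=0$ and $x_S=x$. By the uniqueness in Lemma 5, each nonzero $F_{i+1}$ has $H_i=\omega(x/\eta)$. Now (B.3) and telescoping give $F\le16/3$.

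(b) On $\mathcal E$, we have $\beta=1$, $\chi(2x/\eta)=0$, $\chi(20x/\tau_i)=1$ and $x^2\ge\eta^2$. Since $|x_S|\le|x|+D_S$,
$$\frac{x^2}{\eta^2}\Big(1+\frac{D_S^2}{\eta^2}\Big)\ge\frac{x^2+D_S^2}{\eta^2}\ge\frac12\max\Big\{1,\frac{x_S^2}{\eta^2}\Big\}.$$
By (B.3), $x^2W_S/\eta^2\ge1/6$. Telescoping gives $F\ge1/6$.

(c) In $F_{i+1}$, first expand $H_i$ and $\omega$. By Lemma 5, a term containing $\chi(x_S/(2^l\eta))$ vanishes identically unless $0.9\,\tau_i\|x_S\|<2^{l+1}\eta$. Delete the terms that fail this inequality.

Next expand $\Psi_{i+1}$ and $\Psi_i$ by inclusion–exclusion. Each resulting term contains $\beta$ and a nonempty product of factors $\chi(D_L/\tau)$, with a common $\tau\in\{\tau_i,\tau_{i+1}\}$. It has at most three further factors, each of the form $\chi(z)$ or $z^2\chi(z)$, with
$$z=\frac{20|x|}{\tau_i},\qquad z=\frac{20D_S}{\tau_i},\qquad\text{or}\qquad z=\frac{|x_S|}{2^l\eta}.$$
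Each such $z$ equals $\|A\theta\|/\tau$ for a matrix with $\|A\|\le40$. Every term is therefore a multiple of a window. Since $\sum_l4^{-l}<\infty$, the absolute coefficients sum to at most $C(\tau_i/\eta)^4\le C16^i$.

Finally, $F_0$ expands in the same way at scale $\tau_0$, using $2|x|/\eta=320R|x|/\tau_0$. □

### B.2 Proofs of the main theorems

**Proof of Theorem 1.** The blocks in Section 3.1 fit because $k+1+\lceil1/p\rceil(s-2)\le k+2s/p$.

*Admissibility.* Suppose for now that $\alpha\le h\le1/2$. The angular derivative of the density $\tilde\nu$ is
$$\dot\nu=(w\partial_t-t\partial_w)\tilde\nu=w\varphi(w)\big(K_h'(t)+tK_h(t)\big).$$
Hence $\int|w|^i|t|^j|\dot\nu|\le Ch^{j-1}$ for nonnegative integers with $i+j\le2$. Moreover, $|g|\le\int_0^\alpha Q_\vartheta|\dot\nu|\,d\vartheta$.

In a frame rotated by at most $\alpha$, the two coordinates are bounded in absolute value by $|w|+|t|$ and $|t|+h|w|$. Let $(w_b,t_b)$ be the coordinates in the frame $(v,e)$ for $b=0$, and in $(Q_\alpha v,Q_\alpha e)$ for $b=1$. For an absolute constant $C_0\ge1$, we obtain
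$$\int|w_b|^i|t_b|^j\,d|g|\le C_0\alpha h^{j-1}=p\,h^j\qquad(i+j\le2),\tag{B.4}$$
where we now choose $h:=C_0\alpha/p$. The condition $\varepsilon\le cp$ ensures $\alpha\le h\le1/2$.

The residual in instance $b$ is the block vector plus $t_0e$ or $t_1Q_\alpha e$, respectively. It is orthogonal to $B^b$ and has at most $(s-2)+2$ nonzero entries. Its planar part is nonzero with probability at most $a\le p$, and $\mathbb Et_b^2\le ph^2$. The block vector is independent and centered, and each block is chosen with probability at most $p$. This proves Assumptions 1 and 2.

The law of the head has a standard Gaussian mixture component of weight $1/(1+a)\ge0.999$. A standard normal variable exceeds $1/2$ in absolute value with probability above $0.6$. Also $\mathbb E\|w\|^2\le k+p$ by (B.4), so Assumption 3 holds. Finally,
$$\|\mathbb E[wr^\top]\|=|\mathbb E[w_bt_b]|\le ph=3C_0\varepsilon .$$

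*Indistinguishability.* By (3.1),
$$(1+a)(\pi^0-\pi^1)=(\nu-\tilde\nu)-Q_\alpha(\nu-\tilde\nu).\tag{B.5}$$
In its own frame, each of the two measures on the right is $\mathcal N(0,1)\otimes(\delta_0-K_h)$.

Condition on the client's block and on $X$. Add the remaining Gaussian components of $\theta$, and apply the map $\theta\mapsto X^\top\theta$. Each measure in (B.5) becomes a measure $\Xi$ as in Lemma 1, with
$$\ell=1+(k-1)+(s-2)=k+s-2 .$$
The vector $x$ and the columns of $G$ are images of fixed orthonormal vectors under $X^\top$, so they have the law required there. Since $\ell-m+1=\gamma$, the total variation distance between the two laws of one client's data is at most
$$\mathrm{tv}:=C\Big(1+\frac{p^2}{18C_0^2(k+s)\varepsilon^2}\Big)^{-\gamma/2}.$$

We have $\operatorname{dist}(B^0,B^1)=\sin(3\varepsilon)>2\varepsilon$. An estimator that succeeds with probability $3/4$ on both instances forces the $n$-client laws to have total variation distance at least $1/2$. That distance is at most $n\cdot\mathrm{tv}$, which gives (3.3). □

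**Proof of Corollary 1.** For (a), use $\gamma\ge(k+s)/2$ and $\log(1+z)\ge\min\{z,1\}/2$ in (3.3). Part (b) is immediate if $\gamma\le0$. Otherwise the base in (3.3) is at least $1/\varepsilon$, so $n\ge c\varepsilon^{-\gamma/2}$. □

**Proof of Theorem 2.** Take $n=\lfloor C_d\varepsilon^{-\bar\gamma}\log(1/\varepsilon)\rfloor$. By enlarging $C_d$, we can make $\Delta\varepsilon^{-\bar\gamma/2}$ smaller than any prescribed positive constant depending on $d$.

Work on the event (B.2), and suppose that $\delta:=\operatorname{dist}(\hat B,B)>\varepsilon$. Since (B.2) is symmetric, we may name the true and selected instances $(B,\mu)$ and $(B',\mu')$ in the order given by Lemma 4. The scale $\tau_0=160R\eta$ then lies in $[\delta,20R]$.

First let $\mathcal L'$ consist of the spaces $\operatorname{range}(B')+\mathbb R^T$ with $|T|=s$. Define $F'$ like $F_0$ in Lemma 6, with $\mathcal L'$ in place of $\mathcal L$. The law $\mu'$ is carried by the union of these spaces, so $\mu'F'\ge\mu'(\mathcal E)\ge0.4$. On the other hand, $\mu F'\le\mu(x\ne0)\le p$.

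The function $F'$ is a signed sum of at most $C$ windows of order $k+s$ and scale $\tau_0$. Thus (B.2) gives
$$0.39\le C\Delta\,\delta^{-(\gamma+2)/2}.$$
For $\gamma\le8$, this contradicts the choice of $C_d$. For $\gamma\ge9$, it forces $\delta\le1/8$.

In the latter case, Lemma 4 provides $Pe_j\ne0$, so Lemma 6 applies. Parts (a) and (b) give
$$\mu'F-\mu F\ge\frac{0.4}6-6p\ge0.06 .$$
A window of order $k+s-2$ and scale $\tau$ has cost $\tau^{-\gamma}$. Part (c) and (B.2) therefore give
$$0.06\le C\Delta\sum_{i\ge0}16^i(2^{i}\tau_0)^{-\gamma/2}\le C\Delta\,\varepsilon^{-\gamma/2},$$
where the series converges because $\gamma\ge9$. This again contradicts the choice of $C_d$. □

**Proof of Theorem 3.** We modify the construction of Section 3.1. Let the columns of $B^0$ be normalized indicators of $k$ disjoint sets of size $\lfloor d/(2k)\rfloor\ge d/(4k)$, and let $v$ be the first column. At least $d/2\ge2s/p$ coordinates remain. Among them, choose a coordinate vector $e$ and $\lceil1/p\rceil$ further disjoint blocks, now of size $s-1$.

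Define $B^1$ and the two laws of $\theta$ as before. Both representations satisfy the stated bound on row norms. In instance $0$, the planar residual is $t_0e$. In instance $1$, use the decomposition
$$w_1Q_\alpha v+t_1Q_\alpha e=(w_1-t_1\tan\alpha)\,Q_\alpha v+\frac{t_1}{\cos\alpha}\,e .$$
The planar residual now uses one coordinate in each instance, so the full residual is $s$-sparse.

By (B.4) and $\alpha\le h\le1/2$, the planar residual has second moment at most $ph^2/\cos^2\alpha\le p$, and $\mathbb E\|w\|^2\le k+4p$. The Gaussian mixture component of the head is unchanged. Assumptions 2 and 3 therefore hold.

The indistinguishability argument now applies with $\ell=k+s-1$, so that $\ell-m+1=\gamma+1$. □
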